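# Noise Sets the Speed of Learning with Strong Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing control is a proposal for how deep networks could learn with local plasticity while a feedback controller holds their output at the label. It was designed to tolerate neural noise, and its learning rule filters that noise out. We show that in deep networks it can depend on the noise. Without noise, a network can save control by amplifying it instead of making smaller errors. In every bias-free ReLU network, on any data, if a fixed share of the control goes at least $k$ layers below the output, then substantially changing $k$ layers takes time exponential in $k$. We then determine the learning dynamics of a tanh-type network of any size whose scalar output passes through $L$ linear neurons. If the controller responds to the noise and the rule is left unfiltered, this network follows the trajectory of backpropagation at a speed proportional to the noise variance $\sigma^2$. This holds for every $\sigma^2\le 1/L$ that is not exponentially small. With no noise, or with the filter, its features stay frozen for a time exponential in $L$. Polynomially small noise therefore speeds up learning exponentially.

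## 1 Introduction

Many local approximations of backpropagation (BP) require feedback that barely changes neural activity (Whittington & Bogacz, 2017). Meulemans et al. (2022a) removed this requirement with Strong-DFC, a strong-feedback version of deep feedback control. A controller drives the output all the way to the label, and plasticity descends the amount of control $\mathcal H$. The idea became the least-control principle, which also covers predictive coding with clamped outputs (Meulemans et al., 2022b).

Two questions remain. First, does minimizing control train the network? The control and the loss have the same zeros, but this says nothing about the trajectory of learning. Second, what is the role of noise? Strong-DFC uses noise to learn its feedback weights. It treats the effect of noise on the forward weights as a bias, and removes it with a presynaptic low-pass filter.

Earlier work gives partial answers. For linear networks, Innocenti et al. (2024) showed that the objective is the squared error divided by a weight-dependent gain, and that this makes certain saddles easier to escape. Innocenti et al. (2026) proved that BP is recovered in linear networks much wider than they are deep, where the gain tends to one and hidden activity hardly moves. Kinghorn et al. (2022) linked deteriorating accuracy in predictive coding to diverging layer norms. In generative models, Oliviers et al. (2024) and Zahid et al. (2024) used Langevin noise to turn predictive coding into maximum-likelihood learning, and Oliviers et al. observed that the noiseless rule inflates the model's variance. These works do not determine how, or how fast, nonlinear features are learned under strong feedback at large depth.

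Here we connect the two questions. We first prove that noiseless strong feedback weakens itself exponentially whenever it trains many deep layers of a ReLU network (Theorem 1). Our main result (Theorem 3) concerns a nonlinear network followed by a long linear relay. With the filter removed, its weights satisfy
$$\theta(t)\approx\theta^{\rm BP}(\sigma^2t),$$
where $\theta^{\rm BP}$ is a gradient-descent trajectory of the feedforward loss. With the filter, $\sigma^2t$ is replaced by $0$. The term that Strong-DFC removes as a bias is thus the one that keeps feature learning going.

## 2 Background

Consider a network of $N$ layers at steady state:
$$v_i=W_ir_{i-1}+\delta_i,\qquad \delta_i=\psi_i+\sigma\epsilon_i,\qquad r_i=\phi(v_i),\qquad r_0=x. \tag{1}$$
The output is $v_N$, the control is $\psi$, and $\epsilon$ is standard Gaussian noise, independent across neurons. We write $\mathbb E$ for the average over the noise and a finite training set of pairs $(x,y)$. The loss $\mathcal L$ is the mean squared error of the feedforward pass, in which $\delta=0$.

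**Least control.** Strong-DFC sets $\psi=Qu$, with feedback weights $Q$ and a controller signal $u$. Its theory asks that the columns of $Q$ span the row space of the network Jacobian, which makes $\psi$ a stationary point of the minimum-norm control problem. We grant the method an ideal controller: for each sample and each value of the noise, $\psi$ has the least norm among controls giving $v_N=y$. For $\sigma=0$, the objective is $\mathcal H=\frac12\mathbb E\|\psi\|^2$.

This model takes the noise to be slower than the controller and faster than plasticity. In their analysis of feedback learning, Meulemans et al. (2022a) instead take it to be faster than the controller.

**Plasticity.** We use the steady-state rule of Strong-DFC, whose postsynaptic factor is $v_i-W_ir_{i-1}=\delta_i$. Its two versions are
$$\text{unfiltered: }\ \dot W_i=\mathbb E[\delta_ir_{i-1}^T],\qquad\qquad \text{filtered: }\ \dot W_i=\mathbb E[\delta_i\bar r_{i-1}^T], \tag{2}$$
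where a bar denotes the noise average for the given sample. They coincide when $\sigma=0$. A *trajectory* is a locally Lipschitz curve that satisfies (2) at almost every time. Our results hold for every trajectory.

## 3 Without noise, strong feedback weakens itself

A network needs less control if it makes smaller errors, but also if it responds more strongly to control. We show that a collapse of the control is unavoidable whenever feedback reaches deep layers and the weights move far (full proof in App. A).

**Theorem 1.** *Let $\sigma=0$ and let $\phi$ be positively homogeneous, such as a ReLU or leaky ReLU. The widths, data and initial weights are arbitrary. Let $B=\max_i\|W_i(0)\|_F>0$, and let $\ell=\int_0^t\|\dot W\|$ be the distance travelled by the weights. For $1\le k<N$, let*
$$\alpha=\frac{\int_0^t\sum_{i\le N-k}\mathbb E\|\psi_i\|^2}{\int_0^t\mathbb E\|\psi\|^2}$$
*be the share of control delivered at least $k$ layers below the output. If $\mathcal H(0)>0$, then*
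$$\alpha\min\Big\{k,\frac{\ell^2}{B^2}\Big\}\ \le\ \min\Big\{\log\frac{\mathcal H(0)}{\mathcal H(t)},\ \ 2\log\Big(1+\frac{4\mathcal H(0)\,t}{B^2}\Big)\Big\}.$$

**Depth costs exponential time.** Suppose that half of the control goes at least $k$ layers deep, and that $k$ layers each change by $\rho B$, with $\rho\le1$. Then $\ell^2\ge k\rho^2B^2$. The control must have fallen by a factor of at least $e^{k\rho^2/2}$, and the elapsed time must be exponential in $k$. This holds even for labels that no network can fit, so a collapse of $\mathcal H$ is not by itself evidence of learning. The theorem does not restrict regimes with small $\alpha$ or small $\ell/B$, which include the usual wide-network limits.

**A broken conservation law.** BP conserves the differences $\|W_{i+1}\|_F^2-\|W_i\|_F^2$ (Du et al., 2018). Under least control they increase, at the rate $2\mathbb E\|\psi_i\|^2$. The control delivered to a layer therefore accumulates in the norms of the layers above it.

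## 4 With noise, minimizing control follows backpropagation

We now study a model whose learning trajectory can be determined both with and without noise.

**A nonlinear network with a long relay.** The first layers form a *feature network* of any fixed depth and widths, with weights $\theta$. Its activation is twice continuously differentiable, with $\phi,\phi',\phi''$ bounded, as for $\tanh$. Its last layer is one linear neuron, with feedforward activity $z_\theta(x)$. This neuron feeds a chain of $L$ linear neurons with weights $g_1,\dots,g_L$, all initialized at $1$. Such chains are a standard model of depth (Shamir, 2019). Every neuron receives control and noise as in (1), and every weight follows (2). Define
$$P_i=\prod_{j>i}g_j,\qquad P=P_0,\qquad S=\sum_{i=1}^LP_i^2.$$
The relay multiplies the signal by $P$, so $\mathcal L=\mathbb E(y-Pz_\theta)^2$. Its squared gain for control and noise is $S$. Initially $P=1$ and $S=L$, and gradients neither vanish nor explode.

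**What the filter removes.** Set
$$\nu=\sigma^2\ \text{ for the unfiltered rule},\qquad \nu=0\ \text{ for the filtered rule}.$$
Let $\tilde z$ be the controlled, noisy activity of the last feature neuron for the unfiltered rule, and the noise average of that activity for the filtered rule.

**Proposition 2.** *When $P\ne0$, the relay weights obey*
$$\dot g=-\nabla_g\Big[\frac{\mathbb E(y-P\tilde z)^2}{2S}+\frac\nu2\log S\Big], \tag{3}$$
*where $\tilde z$ is held fixed in the differentiation.*

This is an instance of two known facts. Projecting Gaussian noise onto a linear constraint samples the conditional distribution (cf. Papandreou & Yuille, 2010), and the conditional mean of the complete-data score is the likelihood gradient (Dempster et al., 1977). App. B.1 gives a direct proof.

For $\nu=0$, the bracket in (3) rewards unlimited amplification. For $\nu>0$ it is smallest at $S\approx\mathcal L/\nu$, where it equals about $\frac\nu2\log\mathcal L$ plus a constant. This suggests a limiting dynamics. The difficulty is that the relay starts far from this equilibrium: $S$ may have to grow exponentially before the noise term has any effect.

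**The reference trajectory.** Let $\mathcal L^*(\theta)=\min_P\mathbb E(y-Pz_\theta)^2$ be the loss of the feature network at its best output scale. Let $\Omega=\{\theta:\mathbb E[yz_\theta]>0,\ \mathcal L^*(\theta)>0\}$. Given $\theta_0\in\Omega$, let $\theta^{\rm BP}:[0,T]\to\Omega$ solve
$$\frac{d\theta^{\rm BP}}{d\tau}=-\tfrac12\nabla\log\mathcal L^*(\theta^{\rm BP}),\qquad\theta^{\rm BP}(0)=\theta_0. \tag{4}$$
This is the path of gradient descent on $\mathcal L^*$, with the learning rate divided by the loss. The initial correlation $\mathbb E[yz_{\theta_0}]$ may be arbitrarily small, and the path may travel arbitrarily far.

**Theorem 3.** *There are constants $c,C,L_0>0$, depending only on the data, the feature architecture, $\theta_0$ and $T$, with the following properties. Let $L\ge L_0$, $0\le\sigma^2\le1/L$ and $\theta(0)=\theta_0$.*

*(i) For all $t\le e^{cL}$ with $\nu t\le T$,*
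$$\big\|\theta(t)-\theta^{\rm BP}(\nu t)\big\|\le C\Big(\sigma+\frac{\log(2+t)}{L}\Big).$$

*(ii) If in addition $\nu t\ge C\log(L+t)/L$, then both $\mathcal L(t)$ and $\sigma^2S(t)$ are within $C/L$ of $\mathcal L^*(\theta(t))$.*

*(iii) If $\nu=0$ and $0<d\le c$, then $\|\theta-\theta_0\|$ cannot reach $d$ before $S$ has reached $cLe^{cLd}$.*

The full proof is in App. B. The theorem determines the learning time.

**Corollary 4.** *Fix a loss level strictly between $\mathcal L^*(\theta^{\rm BP}(T))$ and $\mathcal L^*(\theta_0)$, and let $\tau_*$ be the time at which (4) reaches it. Let $L\to\infty$ with $\sigma^2\le1/L$. The first time at which $\mathcal L$ reaches this level is*

- *$(\tau_*+o(1))/\sigma^2$ for the unfiltered rule, if $\log(1/\sigma)=o(L)$;*
- *at least $e^{c'L}$, for some $c'>0$, if $\sigma=0$ or the rule is filtered.*

**Changing the learning rate.** A time-dependent global learning rate only reparametrizes the trajectory, so part (iii) holds for every schedule. With the controller off, relay noise contributes variance $\sigma^2S$ to the output. The filtered rule can therefore change the features only by amplifying this noise exponentially. By part (ii), the unfiltered rule instead matches this variance to the remaining error.

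**Feedback learning with a fast controller.** The anti-Hebbian mechanism of Strong-DFC is compatible with our ordering of timescales. In a linear network with scalar output and Jacobian $J$, the fluctuating part of the controller signal is $\tilde u=-\sigma J\epsilon/(JQ)$. Without decay or layerwise scaling, the mean feedback update is
$$-\mathbb E[(\sigma\epsilon+Q\tilde u)\tilde u]=-\frac{\sigma^2JJ^T}{(JQ)^2}\,(Q-\Pi Q),$$
where $\Pi$ projects onto the span of $J^T$. This update conserves $JQ$ and removes the misaligned part of $Q$.

## 5 Discussion

The strength of feedback is itself changed by learning. A noiseless network keeps amplifying the control, which shrinks the teaching signal available to its synapses. When the controller must also cancel noise, amplification has a price, and the unfiltered rule measures that price locally. In our model the gain then settles at $\mathcal L/\sigma^2$, and the remaining dynamics is gradient descent on the feedforward loss.

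This gives two predictions. Output variability should track the remaining error and be independent of the noise level of single neurons. Learning speed should be proportional to the variance of that noise. The second property is familiar from perturbation-based learning (Fiete & Seung, 2006), but here it arises even though the controller has exact gradient information.

Our results have limits. Theorem 1 covers general ReLU networks, but it is a trade-off involving $\alpha$, not an unconditional lower bound. Theorem 3 allows general nonlinear features, but its growing depth comes from a linear relay of width one, and its output is scalar. We have not proved the same law when all the deep layers are nonlinear. Both theorems assume ideal control and averaged, continuous-time plasticity. They do not bound the number of noise samples needed, and they do not cover normalization layers or adaptive optimizers. The constants in Theorem 3 are not explicit, and we report no simulations.

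## A Proof of Theorem 1

We bound the total control by the growth of the weights. A long path with little total control then forces $\mathcal H$ to decay.

Let $\mathcal E(v,W)=\frac12\sum_i\|v_i-W_ir_{i-1}\|^2$ with $v_N=y$, so that $\mathcal H=\mathbb E\min_v\mathcal E$. The minimizers are locally bounded in $W$, so $\mathcal H$ is locally Lipschitz. Freeze the minimizers $v$ used at time $t$. The function $s\mapsto\mathbb E\,\mathcal E(v,W(s))-\mathcal H(W(s))$ is nonnegative and vanishes at $s=t$. Its derivative there is zero whenever it exists, so almost everywhere
$$\dot{\mathcal H}=-\|\dot W\|^2. \tag{5}$$

For $i<N$, replace $v_i$ by $\lambda v_i$, and hence $r_i$ by $\lambda r_i$. Minimality at $\lambda=1$ gives $\psi_i^Tv_i=\psi_{i+1}^TW_{i+1}r_i$. Let $n_i=\|W_i\|_F^2$. By (2), $\dot n_i=2\mathbb E[\psi_i^TW_ir_{i-1}]=2\mathbb E[\psi_i^T(v_i-\psi_i)]$. Hence
$$\dot n_{i+1}-\dot n_i=2\mathbb E\|\psi_i\|^2. \tag{6}$$

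We may assume $\alpha,\ell>0$. Let $Z=\int_0^t\mathcal H$. Some layer $i>N-k$ has moved by at most $\ell/\sqrt k$. Summing (6) over the layers below it and integrating gives
$$4\alpha Z\le n_i(t)-n_i(0)+n_1(0)\le(B+\ell/\sqrt k)^2.$$
So $Z\le\bar Z:=(B+\ell/\sqrt k)^2/(4\alpha)$. Note that $\bar Z\ge B^2/4$ and $\ell^2/\bar Z\ge\alpha\min\{k,\ell^2/B^2\}$.

For any $\kappa>0$, Cauchy–Schwarz and (5) give
$$\ell^2\le\int_0^t(\mathcal H+\kappa)\int_0^t\frac{-\dot{\mathcal H}}{\mathcal H+\kappa}\le(\bar Z+\kappa t)\log\frac{\mathcal H(0)+\kappa}{\mathcal H(t)+\kappa}.$$
Letting $\kappa\to0$ gives the first bound. Taking $\kappa=\bar Z/t$ gives the second. ∎

## B Proofs for Section 4

We first compute the updates of the relay and of the feature network. Lemma 6 then shows that a small imbalance of the relay weights produces an exponentially large gain. Finally, we follow the trajectory through three stages: amplification, relaxation and tracking.

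Let $\mathcal K\subset\Omega$ be the closed $\rho_0$-neighbourhood of the path $\theta^{\rm BP}([0,T])$, for a small $\rho_0>0$, and let $\mu=\min_{\mathcal K}\mathcal L^*>0$. Positive constants $c,C$ may change from line to line and never depend on $L$ or $\sigma$. We always take $L$ sufficiently large.

### B.1 Proof of Proposition 2

A superscript $f$ marks the feature network, and $i$ now indexes the relay. Let $z(\delta^f)$ be the perturbed output of the feature network. Put $e=y-Pz(\delta^f)$ and $\xi=\sum_iP_i\epsilon_i/\sqrt S$.

The output constraint is $\sum_iP_i\delta_i=e$. For a given $\psi^f$, the cheapest relay control is
$$\psi_i=P_iu,\qquad u=\frac eS-\frac{\sigma\xi}{\sqrt S}. \tag{7}$$
Thus $\psi^f$ minimizes $\|\psi^f\|^2+Su^2$, a problem that involves the noise only through $(\epsilon^f,\xi)$. For $\sigma>0$ the minimizer is almost surely unique. Indeed, $\delta$ is a nearest point to $\sigma\epsilon$ in a closed set, and nearest points are unique almost everywhere. Therefore, in
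$$\delta_i=P_ie/S+\sigma\big(\epsilon_i-P_i\xi/\sqrt S\big),$$
the last term is independent of the sample and of $\delta^f$. Conditionally on these, $\delta_i$ has mean $P_ie/S$. For $j\ne i$, the product $\delta_i\delta_j$ has mean $P_iP_j(e^2/S^2-\sigma^2/S)$.

The activity presynaptic to $g_i$ is $\big(Pz(\delta^f)+\sum_{j<i}P_j\delta_j\big)/(g_iP_i)$. Write
$$b_i=g_i^2,\qquad\gamma_i=\frac1S\sum_{1\le j<i}P_j^2\in[0,1],\qquad\tilde{\mathcal L}=\mathbb E(y-P\tilde z)^2,\qquad\tilde A=\mathbb E[(y-P\tilde z)P\tilde z].$$
Substituting the conditional moments in (2) gives
$$\dot b_i=\frac2S\Big[\tilde A+(\tilde{\mathcal L}-\nu S)\gamma_i\Big]. \tag{8}$$
For the filtered rule only products of noise averages appear, which gives (8) with $\nu=0$. Since $g_i\partial_{g_i}\log P=1$ and $g_i\partial_{g_i}\log S=2\gamma_i$, equation (8) is (3). ∎

### B.2 The update of the feature network

**Lemma 5.** *Suppose that $\theta\in\mathcal K$, $0<P\le M$, $S\ge L/M$ and $\nu S\le M$. Then, with constants depending on $M$, the moments $\mathbb E[y\tilde z]$ and $\mathbb E\tilde z^2$ are within $O(1/L)$ of $\mathbb E[yz_\theta]$ and $\mathbb Ez_\theta^2$, and*
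$$\dot\theta=-\frac1{2S}\Big[\nabla_\theta\mathcal L+O(\sigma+1/L)\Big]. \tag{9}$$

*Proof.* Uniformly on $\mathcal K$, the presynaptic rates of the feature network, $\nabla_\delta z$ and $G:=\nabla_\theta z$ are bounded and Lipschitz in $\delta^f$.

Optimality gives $\psi^f=Pu\nabla_\delta z$. Comparison with $\psi^f=0$ shows that $|u|$ is at most the absolute value of (7) at $\delta^f=\sigma\epsilon^f$. So the root mean square of $\psi^f$ is $O(\omega)$, where
$$\omega=1/S+\sigma/\sqrt S=O(1/L).$$
Since $\epsilon^f$ is centred, $z(\delta^f)-z_\theta$ has noise average $O(\sigma^2+\omega)$ and mean square $O(\sigma^2+\omega^2)$. This proves the claim on moments.

For the unfiltered rule, the control contributes $P\,\mathbb E[uG(\delta^f)]$ to $\dot\theta$. The term $e/S$ in (7) gives $[-\frac12\nabla_\theta\mathcal L+O(\sigma+\omega)]/S$. For the other term, $\mathbb E[\xi G(\sigma\epsilon^f)]=0$ by independence. Its contribution is thus $O(\sigma\omega/\sqrt S)=O(1/(SL))$.

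The noise contributes $\sigma\mathbb E[\epsilon^f_jr_{j-1}^T]$ to layer $j$. This would vanish if $\psi^f$ were zero, since $r_{j-1}$ would then depend only on the noise in earlier layers. It is therefore $O(\sigma\omega)$, which is $O(\sigma/S)$ because $\sigma^2S\le M$.

For the filtered rule the noise contribution is exactly zero. The control contribution is estimated as above, with the presynaptic factor in $G$ replaced by its noise average. That average is within $O(\sigma+\omega)$ of the feedforward rate. ∎

### B.3 Imbalance produces exponential gain

**Lemma 6.** *Let $b_1,\dots,b_L>0$ be absolutely continuous functions of $I\in[0,I_1]$, where $I_1\le1/4$. Suppose that they are equal at $I=0$, that $|\log P|\le M$ throughout, and that*
$$\frac{d}{dI}(b_{i+1}-b_i)=\pi_i:=\frac{P_i^2}{S-1},\qquad 1\le i<L.$$
*Then, with constants depending only on $M$,*
$$\max_i\log P_i^2\ge cLI-C\qquad\text{and}\qquad S\ge cLe^{cLI}.$$

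*Proof.* The $b_i$ are nondecreasing in $i$, and $b_L-b_1=I$. Add a common constant to obtain positive numbers $\hat b_i$ with product one. Then $|\hat b_i-1|\le I$. Define
$$U_i=\sum_{j>i}\log\hat b_j,\qquad\Gamma=\max_iU_i,\qquad F=\sum_i(\hat b_i\log\hat b_i-\hat b_i+1).$$
The sequence $U$ is concave, with $U_0=U_L=0$. The differences $\log\hat b_j-\log b_j$ share a sign and sum to $-2\log P$, so $|U_i-\log P_i^2|\le2M$. Also, $F$ is comparable to $\sum_i(\hat b_i-1)^2$. We establish three inequalities.

*(a) Growth of $F$.* Summation by parts gives $dF/dI=\sum_{i<L}\pi_iU_i\ge0$. Let $n$ be the number of indices $0<i<L$ with $\Gamma-U_i\le1$. By concavity, an interior index at distance $j\ge n$ from an interior maximizer has $\Gamma-U_i\ge j/n$. Hence $\sum_i(\Gamma-U_i)e^{U_i-\Gamma}\le Cn$ and $\sum_ie^{U_i-\Gamma}\ge cn$. Since $\pi_i$ is comparable to the normalized weights $e^{U_i}$,
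$$dF/dI\ge\Gamma-C_1.$$

*(b) Upper bound on $F$.* For $|b-1|\le I$ we have $\int_1^b\log s\,ds\le\frac12(1+I)(b-1)\log b$. For $b<1$ this follows from convexity of $-\log$. For $b>1$ it follows from $\log s\le s-1$ and $b-1\le b\log b$. Summing by parts again,
$$F\le\tfrac12(1+I)\sum_{i<L}U_i(\hat b_{i+1}-\hat b_i)\le\tfrac12(1+I)\,\Gamma I.$$

*(c) Lower bound on $F$.* By concavity, $n\ge cL/(1+\Gamma)$. Therefore
$$S-1\ge\frac{cLe^\Gamma}{1+\Gamma},\qquad\pi_i\le\frac{C(1+\Gamma)}L. \tag{10}$$
Cauchy–Schwarz gives $\Gamma\le C\sqrt{LF}$, and $F$ is nondecreasing. So every increment $b_{i+1}-b_i$ is at most $m=CI(1+\sqrt{LF})/L$. One of $\hat b_1,\hat b_L$ is at distance at least $I/2$ from $1$. Hence at least $I/(4m)$ of the $\hat b_i$ are at distance at least $I/4$ from $1$, and
$$F\ge\frac{cLI^2}{1+\sqrt{LF}}.$$

Now put $s=LI$ and $f=LF$. By (c), $f(1+\sqrt f)\ge cs^2$, so $f$ grows faster than linearly. Thus $h:=f-2C_1s$ is at least $1$ at some constant $s=s_0$, if that value is reached. By (a), (b) and $I\le1/4$,
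$$\frac{dh}{ds}\ge\frac{2f}{s(1+I)}-3C_1\ge\frac{2h}{s(1+s/L)}.$$
Integrating gives $f\ge h\ge cs^2$ for $s\ge s_0$. By (b), $\Gamma\ge cs$ for $s\ge s_0$, so $\Gamma\ge cs-C$ for all $s$. This proves the first claim, and (10) gives the second. ∎

### B.4 Proof of Theorem 3

**Step 1: amplification.** Let $t_1$ be the first time at which $\nu S\ge\mu/2$. It may be $0$, and it is infinite if $\nu=0$. Put $I=b_L-b_1$.

On $\mathcal K$, the moments $\mathbb E[yz_\theta]$ and $\mathbb Ez_\theta^2$ are bounded above and away from zero. Choose $M_0\ge2$ so that, whenever the moments of $\tilde z$ are within a factor two of these,
$$0<P\le1/M_0\ \Rightarrow\ \tilde A>0,\qquad\qquad P\ge M_0\ \Rightarrow\ \tilde A+\tilde{\mathcal L}=\mathbb E[(y-P\tilde z)y]<0.$$
For a small constant $I_0\le 1/4$, consider the maximal initial interval on which $t<t_1$, $I\le I_0$, and
$$\|\theta-\theta_0\|\le\rho_0,\qquad\frac1{2M_0}\le P\le2M_0,\qquad S\ge\frac L{2M_0^2}. \tag{11}$$
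Lemma 5 applies there and gives $\mu/3\le\tilde{\mathcal L}-\nu S\le\tilde{\mathcal L}\le C$. Equation (8) then has three consequences.

- All $b_i$ increase when $P\le1/M_0$, and all decrease when $P\ge M_0$. So $1/M_0\le P\le M_0$.
- The $b_i$ remain nondecreasing in $i$. So $\log P_i$ is concave in $i$, and $S\ge L\min\{1,P^2\}\ge L/M_0^2$.
- We have $c/S\le\dot I\le C/S$ and $d(b_{i+1}-b_i)=\pi_i\,dI$.

By (9), $\|\dot\theta\|\le C/S\le C\dot I$. Since $\nu\le\mu/(2S)$, also $\nu\le C\dot I$. Thus
$$\|\theta-\theta_0\|+\nu t\le CI. \tag{12}$$
For small $I_0$, none of the constraints (11) can therefore become active.

Lemma 6 gives $S\ge cLe^{cLI}$, which together with (12) proves (iii). It also gives $L\dot I\le Ce^{-cLI}$, and so
$$I\le C\log(2+t)/L. \tag{13}$$
For $t\le e^{cL}$ with $c$ small, $I$ stays below $I_0$. Equations (12) and (13) then prove (i) up to time $t_1$. This completes the case $\nu=0$.

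**Step 2: relaxation.** Suppose that $t_1$ is reached. Primes now denote derivatives in $\tau=\nu t$, and $\tau_1=\nu t_1$. Define
$$\zeta=\big(\log P,\ \tfrac12\log(\nu S)\big),\qquad\Psi(\theta,\zeta)=\frac{\mathcal L}{2\nu S}+\frac12\log(\nu S),\qquad D=\|\nabla_\zeta\Psi\|,$$
$$X=L\int_{\tau_1}^\tau(D+1/L),\qquad Y=\log(1+X).$$
As a function of $(\theta,\zeta)$, $\Psi$ does not depend on $L$ or $\sigma$. By Step 1 and $\nu L\le1$, its value at $\tau_1$ is at most $\Psi_{\max}-1$ for some constant $\Psi_{\max}$.

We work on the maximal interval on which $\tau\le T$ and
$$\theta\in\mathcal K,\qquad\Psi\le\Psi_{\max},\qquad X\le X_{\max}. \tag{14}$$
The constant $X_{\max}$ is chosen in Step 3. It affects how large $L$ must be, but not the constants $c,C$. We will show that no constraint in (14) becomes active.

*The reduced dynamics.* Under (14), $\nu S$ is bounded above and away from zero, because $\mathcal L\ge\mu$. Also $P$ is bounded above. As $\nu\le1/L$, Lemma 5 applies. Equations (8) and (9) become
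$$b_i'=-2(1,\gamma_i)\,a,\qquad\zeta'=-\Lambda a,\qquad\theta'=-\nabla_\theta\Psi+O(\sigma+1/L), \tag{15}$$
where
$$a=\nabla_\zeta\Psi+O(1/L),\qquad\Lambda=\sum_ib_i^{-1}(1,\gamma_i)^T(1,\gamma_i).$$
Since $\tau_1$, each $b_i$ has changed by at most $CX/L$. So $b_i\in[1/2,2]$, and each $\log P_i$ has changed by at most $CX$.

*The relay stays fast.* We claim that
$$\frac{cL}{1+X}\,\mathrm{Id}\preceq\Lambda\preceq CL\,\mathrm{Id}. \tag{16}$$
The upper bound is immediate. For the lower bound, let $s_1=LI(t_1)$. The sequence $\log P_i^2$ has increments at most $C(1+s_1+X)/L$ in absolute value, and end values at most $C(1+X)$. By Lemma 6, its maximum is at least $c_2s_1-C(1+X)$. Let $k=\lfloor c_3L/(1+X)\rfloor$, and take $C_2$ large and then $c_3$ small. There are two cases.

- If $s_1\le C_2(1+X)$, shifting the index by $k$ changes $P_i^2$ by a bounded factor.
- If $s_1>C_2(1+X)$, then $\log P_i^2\le c_2s_1/8$ within distance $c_3L$ of either end. Within distance $c_3L$ of the maximizer, $\log P_i^2\ge c_2s_1/4$.

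In both cases, a fixed fraction of $S$ comes from the indices $k\le i\le L-k$. Hence $\gamma_i-\gamma_j\ge c$ whenever $j\le k$ and $i>L-k$. So $V:=\sum_i(\gamma_i-\bar\gamma)^2\ge ck$, where $\bar\gamma$ is the mean of the $\gamma_i$. Since $V\le L$, for any $a_1,a_2$,
$$\sum_i(a_1+\gamma_ia_2)^2=L(a_1+\bar\gamma a_2)^2+Va_2^2\ge\tfrac13V(a_1^2+a_2^2).$$
This proves (16).

By (15), (16) and Young's inequality,
$$\nabla_\zeta\Psi\cdot\zeta'\le-\frac{cLD^2}{1+X}+\frac CL,\qquad\nabla_\theta\Psi\cdot\theta'\le\frac CL. \tag{17}$$
So $\Psi$ can rise by at most $CT/L$, and it never reaches $\Psi_{\max}$.

*The signal is not lost.* We must still exclude $P\to0$. Let
$$\Psi_0=\tfrac12(1+\log\mathbb Ey^2),\qquad\Psi_*(\theta)=\tfrac12(1+\log\mathcal L^*(\theta)).$$
These are the least value of $\Psi$ at $P=0$ and its least value over all $\zeta$. Choose $\eta_0>0$ with $\Psi_*\le\Psi_0-2\eta_0$ on $\mathcal K$. With $q=\mathcal L/(\nu S)$,
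$$\Psi=\tfrac12(q-\log q+\log\mathcal L),\qquad\nabla_\zeta\Psi=\Big(-\frac{P\,\mathbb E[(y-Pz_\theta)z_\theta]}{\nu S},\ 1-q\Big). \tag{18}$$
The only critical point in $\zeta$ is thus a nondegenerate minimum $\zeta_*(\theta)$. Whenever $\Psi\ge\Psi_0-\eta_0$, we have
$$D\ge c\Big(P+\sqrt{(\Psi-\Psi_0)_+}\Big). \tag{19}$$
Indeed, for small $P$, (18) gives $D\ge cP$. For such $P$ we also have $\mathcal L\le\mathbb Ey^2$, so $\Psi-\Psi_0\le C(1-q)^2$. For the remaining $P$, the admissible set is compact and contains no critical point.

Since $P\ge ce^{-CX}$, the $1/L$ terms in (17) and in $X'$ are dominated, for large $L$, as long as $\Psi\ge\Psi_0-\eta_0$. During that time $d\Psi/dY\le-cD$. By the square-root term in (19), $\Psi\le\Psi_0$ once $Y$ reaches some constant $Y_1$. By the term $P$, there is a constant $0<\eta\le\eta_0/2$ such that $\Psi$ has reached $\Psi_0-2\eta$ by the time $Y=Y_1+1$.

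Let $\tau_2\ge\tau_1$ be the first time at which $\Psi\le\Psi_0-2\eta$. Before it, $X$ is bounded and $X'\ge cL$, so $\tau_2-\tau_1\le C/L$. After it, $\Psi\le\Psi_0-\eta$ by (17).

**Step 3: tracking.** The set $\{\theta\in\mathcal K,\ \Psi\le\Psi_0-\eta\}$ is compact in $(\theta,\zeta)$. Let $\Delta=\Psi-\Psi_*(\theta)$. On this set, $D$, $\sqrt\Delta$ and $\|\zeta-\zeta_*\|$ are comparable. Moreover $\|\nabla_\theta\Delta\|\le C\sqrt\Delta$, because $\nabla_\theta\Delta$ vanishes at $\zeta_*$. As $\theta'$ is bounded, (17) gives
$$\Delta'\le-\frac{cL\Delta}{1+X}+C\sqrt\Delta+\frac CL.$$
For $w=\sqrt{\Delta+L^{-2}}$, this implies
$$w'\le-\frac{cLw}{1+X}+C,\qquad\text{while}\qquad Y'\le\frac{CLw}{1+X}.$$
Integrating the first inequality and inserting it in the second gives $Y\le Y_1+1+C(1+T)$. We choose $X_{\max}$ above the resulting bound on $X$, so that it is never reached. Now $w'\le-cLw+C$, and hence
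$$w\le Ce^{-cL(\tau-\tau_2)}+C/L. \tag{20}$$

By (15), for $\tau\ge\tau_2$,
$$\theta'=-\tfrac12\nabla\log\mathcal L^*(\theta)+O(w+\sigma+1/L).$$
By (20), the error term has integral $O(\sigma+1/L)$. By Steps 1 and 2, both $\tau_2$ and the distance from $\theta^{\rm BP}$ at $\tau_2$ are at most $C\log(2+t_1)/L$. Grönwall's inequality now gives (i).

Choose the constant $c$ in $t\le e^{cL}$ small enough that the bound in (i) is below $\rho_0$. Then $\theta$ never reaches the boundary of $\mathcal K$, which was the last constraint in (14). Finally, (ii) follows from (20), since $\mathcal L=\nu S=\mathcal L^*$ at $\zeta_*$. ∎

### B.5 Proof of Corollary 4

The solution of (4) is not stationary, so $\mathcal L^*$ decreases strictly along it. For the unfiltered rule, $T/\sigma^2=e^{o(L)}$, so the error in (i) tends to zero uniformly for $\sigma^2t\le T$. Since $\mathcal L\ge\mathcal L^*(\theta)$, the level is not reached before time $(\tau_*-o(1))/\sigma^2$. By (ii), it is reached by time $(\tau_*+o(1))/\sigma^2$.

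For $\nu=0$ and $t\le e^{c'L}$, part (i) gives $\|\theta(t)-\theta_0\|\le Cc'+o(1)$. For small $c'$, this keeps $\mathcal L^*$, and hence $\mathcal L$, above the level. ∎
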